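# On the Width Dependence of the Lipschitz Constant of Max-Pooling Networks for Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-pooling network embeds each point of a cloud in $\mathbb R^d$ into $\mathbb R^D$ and takes a coordinate-wise maximum. The standard bound on its Lipschitz constant for the Hausdorff distance is $\sqrt D$ times the product of the spectral norms of its layers. Mean pooling incurs no such factor for the earth mover's distance. We ask how much of the factor $\sqrt D$ a ReLU encoder can realize, and determine its exact order for every input dimension $d$ and number of layers $K$. For two layers it is $D^{1/2-1/(2d)}$, the exponent of half-space discrepancy. For $K\ge3$ it is $\sqrt D$ if $d\ge2$, but only $(\log D)^{K-2}$ if $d=1$. Deep encoders are nevertheless much more stable than this suggests. In the unit square, a perturbation of size $\delta$ moves the pooled vector of a spectrally normalized encoder by $O(\sqrt\delta\log^{K-2}(1/\delta))$, whatever the width. In the three-dimensional unit cube no width-free bound exists, but any two pooled vectors are within $O((\log D)^{K-1})$ of each other. Both rates are sharp.

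## 1 Introduction

Small changes to the input of a neural network can alter its prediction (Szegedy et al., 2014), and Lipschitz bounds are a common way of ruling this out (Tsuzuku et al., 2018). The exact constant is hard to compute (Virmaux & Scaman, 2018). In practice one therefore certifies, or constrains during training, the product of the spectral norms of the weight matrices (Miyato et al., 2018).

Networks for sets also contain an aggregation function (Zaheer et al., 2017; Qi et al., 2017). Nikolentzos & Skianis (2026) pair each standard aggregator with a distance between multisets. The mean is $1$-Lipschitz for the earth mover's distance, and the sum is $1$-Lipschitz for a matching distance. The maximum of $D$-dimensional vectors is $\sqrt D$-Lipschitz for the Hausdorff distance. This is the only one of the three constants that depends on the dimension, and it passes into their bound for the whole network. In their point cloud experiments, the bounds for the maximum are also the loosest.

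The constant $\sqrt D$ is attained when $D$ latent points move independently, each in a coordinate in which it is the largest. Inside a network, however, the latent points are images of low-dimensional inputs, under layers whose norms the bound has already paid for. *Can a network actually realize the factor $\sqrt D$?*

In this paper, we answer this question for every input dimension and depth (Table 1). The upper bounds hold for arbitrarily wide hidden layers, and the lower bounds use hidden layers of width $O(D)$. We then consider perturbations of a fixed size. We find the optimal width-free modulus of continuity in dimensions one and two, and the optimal polylogarithmic bound in dimension three. To our knowledge, none of the intermediate rates was known.

**Table 1.** Order of the optimal replacement for $\sqrt D$, for fixed $d$ and $K$. Multisets have at most $M$ elements, and $R=\min(M,D)$.

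| | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| $d=1$ | $1$ | $1$ | $(\log R)^{K-2}$ |
| $d\ge2$ | $\sqrt{\min(d,R)}$ | $R^{1/2-1/(2d)}$ | $\sqrt R$ |

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the standard basis vectors. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. Multisets are finite and nonempty. Those with at most $M$ elements form $\mathcal S_{\le M}(\mathbb R^d)$. The letters $c,C$ denote positive constants that depend only on $d$ and $K$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Encoders and Max Pooling

Let $\rho(s)=\max(s,0)$, applied coordinate-wise. A *$K$-layer encoder* is a network
$$\varphi=T_K\circ\rho\circ T_{K-1}\circ\dots\circ\rho\circ T_1\colon\mathbb R^d\to\mathbb R^D,\qquad T_i(x)=W_ix+b_i .$$
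Hidden widths and biases are unrestricted. We put $P(\varphi)=\prod_i\|W_i\|$, so that $\mathrm{Lip}(\varphi)\le P(\varphi)$. The pooled vector of a multiset $X$ is given by
$$[F_\varphi(X)]_j=\max_{x\in X}\varphi_j(x),\qquad j\in[D].$$

### 2.3 The Pooling Factor

The Hausdorff distance $d_H(X,Y)$ is the least $\delta$ such that every element of either multiset is within $\delta$ of an element of the other.

**Definition 2.1.** The *pooling factor* $\Lambda=\Lambda_K(d,D,M)$ is the least number such that
$$\|F_\varphi(X)-F_\varphi(Y)\|\le\Lambda\,P(\varphi)\,d_H(X,Y)$$
for all $K$-layer encoders $\varphi\colon\mathbb R^d\to\mathbb R^D$ and all $X,Y\in\mathcal S_{\le M}(\mathbb R^d)$.

A full model $\mathrm{NN}_{\max}=f\circ F_\varphi$ has Lipschitz constant at most $\Lambda\,\mathrm{Lip}(f)P(\varphi)$. Linear functionals $f$ show that no smaller factor works for all models. The bound of Nikolentzos & Skianis (2026) gives $\Lambda\le\sqrt D$.

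## 3 Lipschitz Continuity and Stability of Max-Pooling Networks

### 3.1 Optimal Bounds on the Lipschitz Constant

We first determine the order of the pooling factor.

**Theorem 3.1** (Proof in Appendix B.2). *Let $R=\min(M,D)\ge2$.*

1. *If $K=1$, then $\sqrt{\min(d,R)}\le\Lambda\le\sqrt{\min(d,2R)}$.*
2. *If $d=1$, then $1\le\Lambda\le5$ for $K=2$, and for $K\ge3$,*
$$\frac14\left(\frac{\ln R}{9(K-2)}\right)^{K-2}\le\Lambda\le5\big(7\log_2(8R)\big)^{K-2}.$$
3. *If $d\ge2$ and $K=2$, then*
$$c\,R^{\frac12-\frac1{2d}}\le\Lambda\le50\sqrt d\;R^{\frac12-\frac1{2d}}.$$
4. *If $d\ge2$ and $K\ge3$, then $\sqrt{R/8}\le\Lambda\le\sqrt{2R}$.*

*The lower bounds hold even if hidden widths are restricted to $CR$.*

The three nonlinear regimes have different causes. On the line, a coordinate maximized at an interior element has a slope that changes sign nearby. The pooling factor is therefore controlled by the quadratic variation of $\varphi'$, which each hidden layer after the first can increase by one logarithm. With two layers, the Jacobian is determined by the half-spaces that contain the input, and these form a set system of small VC dimension. With three layers and a second input coordinate, arbitrarily small weights can choose arbitrary activation patterns.

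The choice of $P(\varphi)$ in Definition 2.1 matters. Disjoint hat functions on the line form a two-layer encoder with $\mathrm{Lip}(\varphi)=1$ and $\mathrm{Lip}(F_\varphi)\ge\sqrt R$. The improvements thus cannot be derived from the Lipschitz constant of the encoder alone.

### 3.2 Stability under Perturbations of a Fixed Size

The example in item 4 uses perturbations that shrink as the width grows. We now fix their size. Let $\omega(\delta)$ be the supremum of $\|F_\varphi(X)-F_\varphi(Y)\|$ over all $K$-layer encoders with $P(\varphi)\le1$ and all multisets in $[0,1]^d$ with $d_H(X,Y)\le\delta$. Neither $D$ nor $M$ is restricted in this definition.

**Theorem 3.2** (Proof in Appendix B.3). *Let $K\ge2$ and $0<\delta\le1/2$.*

1. *If $d\in\{1,2\}$, then*
$$\omega(\delta)\asymp\delta^{(3-d)/2}\big(\ln(1/\delta)\big)^{K-2}.$$
2. *If $d=3$ and $R=\min(M,D)\ge2$, then*
$$\sup\|F_\varphi(X)-F_\varphi(Y)\|\asymp(\ln R)^{K-1}.$$
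*The supremum is over all $K$-layer encoders into $\mathbb R^D$ with $P(\varphi)\le1$ and all multisets $X,Y$ of at most $M$ points in $[0,1]^3$.*
3. *If $d\ge3$, then $\omega(\delta)=\infty$.*

Dimension three, that of ordinary point clouds, is therefore critical. For general $1$-Lipschitz feature maps the picture is worse. Cones with disjoint supports, centered on a grid, give a modulus that does not tend to zero in the plane, and a separation of order $R^{1/6}$ in dimension three.

### 3.3 Other Activation Functions

Since the upper bounds allow any hidden width, they extend beyond ReLU.

**Proposition 3.3** (Proof in Appendix B.4). *Replace $\rho$ by a Lipschitz function $\sigma$ whose derivative has finite total variation, and put $\beta=\sup|\sigma'|+\mathrm{TV}(\sigma')$. All upper bounds in Theorems 3.1 and 3.2 remain valid after multiplication by $\beta^{K-1}$.*

This covers leaky ReLU, softplus, GELU and tanh. For tanh, $\beta=3$.

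## 4 Conclusion and Discussion

We determined the order of the loss caused by max pooling in a spectral norm certificate. Nikolentzos & Skianis (2026) use one letter for the input and latent dimensions, and their proof yields the latent one. Theorem 3.1 shows that the input dimension can be used for an affine encoder, but not in general. The network on which they test their bound for ModelNet40 has $K=1$, $d=3$ and $D=64$. Its pooling factor is exactly $\sqrt3$, compared with $\sqrt D=8$.

Our results concern the worst case, and we report no experiments. The constants for $K\ge2$ are not optimized, and the one in Theorem 3.1(3) is too large to help at $D=64$. We leave open the sharp dependence on $K$ on the line when $K$ grows with $R$, the analogue of Theorem 3.2(2) for $d\ge4$, and lower bounds for bounded activations.

## A Related Work

The closest result is the $\sqrt D$ bound of Nikolentzos & Skianis (2026). Qi et al. (2017) observed that at most $D$ critical points determine a max-pooled vector, a fact we use in Lemma B.1. Davidson & Dym (2025) and Amir & Dym (2025) study the stability of multiset embeddings for Wasserstein distances.

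Another line of work examines what norm constraints cost in expressive power (Anil et al., 2019). Huster et al. (2018) bound the total variation of the derivative under $\ell_\infty$ constraints. Neumayer et al. (2022) do so for scalar networks with one hidden layer under any $p$-norm constraint, and Nakhleh & Nowak (2026) for deep variation norms. Murari et al. (2026) prove vector-valued universality for $1$-Lipschitz architectures whose depth grows with the accuracy. We need sharp estimates for vector-valued networks of fixed depth.

Several of our tools are classical.

- The exponent $1/2-1/(2d)$ is that of half-space discrepancy (Alexander, 1990; Matoušek, 1995). Our chaining follows Matoušek (1995) and Muthukrishnan & Nikolov (2012).
- Lemma B.2 combines the variational Rademacher–Menshov argument (see Lewko & Lewko, 2012) with a discrete form of a composition estimate of Bourdaud et al. (2006). The underlying smoothness threshold $3/2$ for truncation goes back to Bourdaud & Meyer (1991).
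- Lemma B.4 iterates, through ReLU layers, the logarithmic growth of the truncated Hilbert matrix (Kwapień & Pełczyński, 1970).
- Lemma B.5 uses Fourier analysis of ridge functions, as in Ongie et al. (2020).

## B Proofs

We use three published results.

**Packing** (Haussler, 1995). Let $\nu$ be a probability measure on a finite set and $0<\varepsilon\le1$. A set family of VC dimension at most $d$, whose distinct members satisfy $\nu(A\triangle A')>\varepsilon$, has at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$ members.

**Hilbert's inequality** (see Montgomery & Vaughan, 1974). A finite matrix indexed by integers, with entries $1/(p-p')$ for $p\ne p'$ and zero diagonal, has norm at most $\pi$.

**Sparsification** (Batson et al., 2012). For finitely many $v_i\in\mathbb R^n$ there are $s_i\ge0$, at most $4n$ of them nonzero, with $\sum v_iv_i^\top\preceq\sum s_iv_iv_i^\top\preceq9\sum v_iv_i^\top$.

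### B.1 Auxiliary Lemmas

#### B.1.1 At most $2R$ pairs of points matter

**Lemma B.1.** *Let $\psi$ map into $\mathbb R^D$, let $X,Y\in\mathcal S_{\le M}(\mathbb R^d)$, and put $\delta=d_H(X,Y)$. There are $m\le2R$ pairs $(x_k,y_k)\in X\times Y$ with $\|x_k-y_k\|\le\delta$ such that $F_\psi(X)=F_\psi(\{x_k\})$ and $F_\psi(Y)=F_\psi(\{y_k\})$. Consequently,*
$$\big|[F_\psi(X)-F_\psi(Y)]_j\big|\le\max_k|\psi_j(x_k)-\psi_j(y_k)|, \tag{1}$$
*and $\|F_\psi(X)-F_\psi(Y)\|\le\sqrt{2R}\,\mathrm{Lip}(\psi)\,\delta$.*

*Proof.* At most $R$ elements of $X$ suffice to attain all $D$ maxima. Pair each with a nearest element of $Y$, and repeat with $X$ and $Y$ exchanged. This gives the pairs and (1). For the last claim, square (1), replace the maximum by a sum, and sum over $j$. ∎

#### B.1.2 Each hidden layer increases the variation of the slopes by at most a logarithm

Fix nodes $t_0<\dots<t_n$. The *slope sequence* of a function $z$ is
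$$u_0=0,\qquad u_i=\frac{z(t_i)-z(t_{i-1})}{t_i-t_{i-1}}\quad(i\in[n]).$$
Define
$$V(z)^2=\max_{0=i_0<i_1<\dots<i_r\le n}\ \sum_{l=1}^r\|u_{i_l}-u_{i_{l-1}}\|^2 .$$
Then $\|u_i\|\le V(z)$, $V(Wz+b)\le\|W\|V(z)$, and $V(z)^2\le\sum_jV(z_j)^2$. For an interval $I$ of indices, let $\mathrm{osc}(I)$ be the diameter of $\{u_i:i\in I\}$. Choosing pairs that attain these diameters shows that
$$\sum_a\mathrm{osc}(I_a)^2\le V(z)^2\quad\text{if }\max I_a\le\min I_{a+1}\text{ for all }a. \tag{2}$$

**Lemma B.2.** *If $\varphi$ is a $K$-layer encoder on $\mathbb R$ and $K\ge2$, then for any nodes,*
$$V(\varphi)\le\sqrt2\,\big(7\log_2(2n)\big)^{K-2}P(\varphi).$$

*Proof.* **Step 1: a scalar function satisfies $V(\rho\circ z)^2\le21V(z)^2$.** Only values at the nodes matter, so assume that $z$ is affine between them. Let $u^+$ be the slope sequence of $\rho\circ z$, and note that $|u_i^+|\le|u_i|$.

Fix $0=i_0<\dots<i_r$. Call $l\ge2$ *mixed* if $z$ takes both a positive and a negative value on $E_l=[t_{i_{l-1}-1},t_{i_l}]$. If $l=1$ or $l$ is not mixed, then $|u^+_{i_l}-u^+_{i_{l-1}}|\le|u_{i_l}-u_{i_{l-1}}|$. These terms contribute at most $V(z)^2$.

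Let $l_1<\dots<l_s$ be the mixed indices, and let $a\le s-2$. The intervals $E_{l_a}$ and $E_{l_{a+2}}$ have disjoint interiors, each containing a zero of $z$. The average slope between these zeros vanishes. Hence $0$ lies in the convex hull of the $u_i$ with $i\in I_a=[i_{l_a-1},i_{l_{a+2}}]$. It follows that $|u_i|\le\mathrm{osc}(I_a)$ on $I_a$, so the $l_a$-th increment of $u^+$ has absolute value at most $2\,\mathrm{osc}(I_a)$.

We have $\max I_a\le\min I_{a+3}$. Applying (2) to each residue class modulo $3$ bounds the contribution of these terms by $12V(z)^2$. The last two mixed terms contribute at most $4V(z)^2$ each. The total is at most $21V(z)^2$.

**Step 2: a vector function satisfies $(\sum_jV(z_j)^2)^{1/2}\le\sqrt2\log_2(2n)\,V(z)$.** For $0\le s\le\log_2n$, put
$$Q_{s,j}^2=\sum_{k\ge0:\ (k+1)2^s\le n}[u_{(k+1)2^s}-u_{k2^s}]_j^2 .$$
Every subinterval of $[0,n]$ with integer endpoints splits into dyadic intervals, at most two of each length. Minkowski's inequality therefore gives $V(z_j)\le\sqrt2\sum_sQ_{s,j}$. Since $\sum_jQ_{s,j}^2\le V(z)^2$ for each $s$, a second application of Minkowski's inequality proves the claim.

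**Step 3: composition.** The slopes of $\rho(wt+b)$ form a monotone sequence between $0$ and $w$, so its $V^2$ is at most $2w^2$. Thus $V(\rho\circ T_1)\le\sqrt2\|W_1\|$. By Steps 1 and 2, each of the remaining $K-2$ activations multiplies $V$ by at most $\sqrt{42}\log_2(2n)$. Each $T_i$ multiplies it by at most $\|W_i\|$. ∎

#### B.1.3 On the line, this variation controls max pooling

**Lemma B.3.** *Let $\psi\colon[t_0,t_n]\to\mathbb R^D$ be continuous and affine between consecutive nodes. For all multisets $X,Y$ in $[t_0,t_n]$,*
$$\|F_\psi(X)-F_\psi(Y)\|\le\sqrt{12}\,V(\psi)\,d_H(X,Y).$$

*Proof.* Take $\delta$ and the pairs from Lemma B.1. Put $p_k(s)=(1-s)x_k+sy_k$ and $G(s)=F_\psi(\{p_k(s)\})$. The function $G$ is continuous and piecewise affine on $[0,1]$, so it suffices to bound its right derivative $G'(s)$.

Fix $s<1$, and let $q_1<\dots<q_r$ be the distinct positions $p_k(s)$. The number $G_j'(s)$ is the right derivative of $\psi_j(p_k(s))$ for some maximizing $k$. Assign the coordinate $j$ to that position. If the position is $q_i$, then
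$$G_j'(s)^2\le\delta^2\sum_{w\in U_i}[w]_j^2,$$
where $U_i$ contains the at most two one-sided slopes of $\psi$ at $q_i$. In particular, the coordinates assigned to $q_1$ and $q_r$ contribute at most $4\delta^2V(\psi)^2$ to $\|G'(s)\|^2$.

Let $1<i<r$, and let $a^-$ and $a^+$ be the average slopes on $[q_{i-1},q_i]$ and $[q_i,q_{i+1}]$. A coordinate $j$ assigned to $q_i$ satisfies $[a^+]_j\le0\le[a^-]_j$. Therefore
$$[w]_j^2\le[w-a^+]_j^2+[w-a^-]_j^2 .$$
Let $I_i$ index the affine pieces that meet $(q_{i-1},q_{i+1})$. The vectors $w\in U_i$ and $a^\pm$ lie in the convex hull of their slopes. So the coordinates assigned to $q_i$ contribute at most $4\delta^2\mathrm{osc}(I_i)^2$.

Since $\max I_i\le\min I_{i+2}$, inequality (2) applied to even and odd $i$ bounds the sum of these terms by $8\delta^2V(\psi)^2$. ∎

#### B.1.4 Each hidden layer can gain a logarithm

Let $\tau(x)=\rho(x+1)-2\rho(x)+\rho(x-1)$ be the unit hat function, and let $H_p=\sum_{i=1}^p1/i$.

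**Lemma B.4.** *Let $k,\ell\ge1$ be integers and $n=2(2\ell)^k$. There is a set $\Gamma$ of $\ell^k$ odd integers in $[0,n]$ such that $\psi(x)=(\tau(x-\gamma))_{\gamma\in\Gamma}$ is computed by a $(k+2)$-layer encoder with hidden widths at most $n$ and*
$$P(\psi)\le\sqrt{5n}\,(2\pi/H_\ell)^k .$$

*Proof.* The only block of level $0$ is $[0,n]$. Cut each block of level $s<k$ into $2\ell$ equal parts, numbered $0,\dots,2\ell-1$. The parts numbered $\ell$ or higher are the blocks of level $s+1$. There are $\ell^k$ blocks of level $k$, each of length $2$. Let $\Gamma$ be the set of their midpoints.

For a block $[a,a']$ of level $s$ and an integer $t\in[a,a')$, put
$$g^0_t(x)=\rho(x-t),\qquad g^s_t(x)=\rho(x-t)-\rho(x-a')\quad(s\ge1).$$
The first hidden layer computes $g^0$ with a weight matrix of norm $\sqrt n$. We show how one more hidden layer produces $g^{s+1}$ from $g^s$.

Consider a block $[a,a+2\ell b]$ of level $s$. For $t=a+pb+q$ with $\ell\le p<2\ell$ and $0\le q<b$, define
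$$z_t=\frac1{H_p}\sum_{\substack{0\le p'<2\ell\\p'\ne p}}\frac{g^s_{a+p'b+q}}{p-p'} .$$
Every slope of $H_pz_t$ is zero or an initial partial sum of the numbers $1/(p-p')$. These sums rise to $H_p$ and then fall to $H_p-H_{2\ell-1-p}\ge0$. Hence $z_t$ is nondecreasing on $\mathbb R$.

On part $p$, exactly the terms with $p'<p$ have nonzero slope, so $z_t$ has slope $1$ there. Consequently,
$$g_t^{s+1}=\rho\big(z_t-z_t(t)\big)-\rho\big(z_t-z_t(a+(p+1)b)\big).$$

The linear map $g^s\mapsto(z_t)_t$ is a direct sum over the blocks and the offsets $q$. By Hilbert's inequality, its norm is at most $\pi/H_\ell$. Duplicating each $z_t$ before the activation costs a factor $\sqrt2$, and so does subtracting afterwards.

Finally, a block $[a,a+2]$ of level $k$ satisfies $\tau(x-a-1)=g_a^k(x)-2g_{a+1}^k(x)$. This output map has norm $\sqrt5$. Merging consecutive affine maps gives an encoder with $k+1$ hidden layers and the stated bound. ∎

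#### B.1.5 Ridge functions carry the gain to every dimension

For a finite set $Z\subset[0,1]^d$, a vector $a\in\mathbb R^Z$ and $0<w\le1/2$, write
$$S_a(\xi)=\sum_{z\in Z}a_ze^{\mathrm i\xi\cdot z},\qquad\mu_w(\xi)=\frac{\sin^2(w\|\xi\|/2)}{\|\xi\|^{(d+3)/2}},\qquad\eta_w=\big(\ln(1/w)\big)^{K-2}.$$

**Lemma B.5.** *Let $K\ge2$, and suppose that $g\colon Z\to\mathbb R^D$ satisfies*
$$\Big\|\sum_za_zg(z)\Big\|^2\le\eta_w^2\int_{\mathbb R^d}\mu_w^2\,|S_a|^2\qquad\text{for all }a\in\mathbb R^Z. \tag{3}$$
*Then some $K$-layer encoder with $P\le C$ agrees with $g$ on $Z$. For $K=2$, hidden width $12(|Z|+1)$ suffices.*

*Proof.* Choose a $K$-layer encoder $\psi(x)=(\tau(x-\gamma))_{\gamma\in\Gamma}$ with
$$\Gamma\subset[0,n],\qquad n\le C/w,\qquad|\Gamma|/P(\psi)^2\ge c\eta_w^2 .$$
For $K=2$, take $\psi=\tau$ and $n=0$. For $K\ge3$, use Lemma B.4 with $k=K-2$ and $\ell=\lfloor w^{-1/k}\rfloor$, noting that $H_\ell\ge\ln(\ell+1)\ge\ln(1/w)/k$.

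Let $\theta$ be uniform on the unit sphere. Independently, let $t$ be uniform on $[-B,B]$, where $B=\sqrt d+(n+1)w\le C$. Put
$$\Phi_{\theta,t}(x)=\frac w{P(\psi)}\,\psi\Big(\frac{\theta\cdot x-t}w\Big).$$
For each $\gamma$, the function $t\mapsto\sum_za_z\tau((\theta\cdot z-t)/w-\gamma)$ is supported in $[-B,B]$. Its Fourier transform at frequency $s$ has modulus $4\sin^2(ws/2)|S_a(s\theta)|/(ws^2)$. Plancherel's theorem and polar coordinates give
$$\mathbb E\Big\|\sum_za_z\Phi_{\theta,t}(z)\Big\|^2=\frac{4|\Gamma|}{\pi BP(\psi)^2}\,\mathbb E_\theta\int_{\mathbb R}\frac{\sin^4(ws/2)}{s^4}|S_a(s\theta)|^2\,ds\ \ge\ c\eta_w^2\int\mu_w^2|S_a|^2 .$$

The left side is an average over a compact family of quadratic forms in $a$. By Carathéodory's theorem, it is a finite convex combination of them, with parameters $(\theta_i,t_i)$ and weights $\lambda_i$.

Let $\Phi=(\sqrt{\lambda_i}\,\Phi_{\theta_i,t_i})_i$. Realize it by running copies of $\psi$ in parallel, multiplying the first weight matrix and all biases of copy $i$ by $\sqrt{\lambda_i}$. Since $\sum\lambda_i\le1$, the first layer has at most $1/w$ times the norm of the first layer of $\psi$. The later layers are block diagonal, and the last carries the factor $w/P(\psi)$. Hence $P(\Phi)\le1$.

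By (3), $\|\sum a_zg(z)\|\le C\|\sum a_z\Phi(z)\|$ for all $a$. The assignment $\Phi(z)\mapsto g(z)$ therefore extends to a linear map of norm at most $C$. We absorb this map into the last layer.

For $K=2$, each $\Phi_{\theta_i,t_i}$ is scalar and uses three neurons. Before forming $\Phi$, sparsify the vectors
$$v_i=\sqrt{\lambda_i}\,\big((\Phi_{\theta_i,t_i}(z))_{z\in Z},\,1\big)\in\mathbb R^{|Z|+1}.$$
The last coordinate gives $\sum s_i\lambda_i\le9$. Replacing $\lambda_i$ by $s_i\lambda_i/9$ keeps the total weight at most $1$, loses at most a factor $9$ in the quadratic form, and leaves at most $4(|Z|+1)$ copies. ∎

**Lemma B.6.** *Let $K\ge2$, let $q\ge1$ be an integer, and put $h=1/(2q)$. There are sets $X,Y\subset[0,1]^d$ of $q^d$ points with $d_H(X,Y)=h$, and a $K$-layer encoder with $q^d$ outputs and $P(\varphi)\le1$, such that*
$$\|F_\varphi(X)-F_\varphi(Y)\|\ge c\,h^{(3-d)/2}\big(\ln(1/h)\big)^{K-2}.$$
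*For $K=2$, the hidden width is at most $12(2q^d+1)$.*

*Proof.* Take $X=\{0,2h,\dots,2(q-1)h\}^d$, $Y=X+he_1$, $Z=X\cup Y$ and $w=h/\sqrt d$. On $Q=[-\pi/h,\pi/h]^d$ we have $w\|\xi\|\le\pi$, and so
$$\mu_w(\xi)^2\ge(w/\pi)^4\|\xi\|^{1-d}\ge ch^{d+3}.$$
Since $Z\subset h\mathbb Z^d$, Parseval's identity gives $\int_Q|S_a|^2=(2\pi/h)^d\|a\|^2$. The right side of (3) is thus at least $c\eta_w^2h^3\|a\|^2$.

Hence (3) holds for the map $g\colon Z\to\mathbb R^Y$ that vanishes on $X$ and has $g(y)=c\eta_wh^{3/2}e_y$ for $y\in Y$. Its pooled vectors on $X$ and $Y$ are at distance $c\eta_wh^{3/2}q^{d/2}$. Apply Lemma B.5 and divide the encoder by $C$. ∎

### B.2 Proof of Theorem 3.1

Constructions with fewer than $D$ outputs are padded with zeros.

#### B.2.1 An affine encoder pays only for the input dimension

By (1), coordinate $j$ changes by at most $d_H(X,Y)$ times the norm of row $j$ of $W_1$. Thus $\mathrm{Lip}(F_\varphi)\le\|W_1\|_F\le\sqrt d\,\|W_1\|$. Lemma B.1 gives the bound $\sqrt{2R}$.

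For the lower bound, let $r=\min(d,R)$ and project onto the first $r$ coordinates. Compare $X=\{0\}$ with $Y=\{e_1,\dots,e_r\}$.

#### B.2.2 On the line, the pooling factor has order $(\log R)^{K-2}$

Use the at most $4R$ points supplied by Lemma B.1 as nodes. If they all coincide, there is nothing to prove. Otherwise, apply Lemma B.3 to the piecewise affine interpolant of $\varphi$ and the multisets $\{x_k\}$, $\{y_k\}$. Lemma B.2 then gives $\Lambda\le\sqrt{24}\,(7\log_2(8R))^{K-2}$.

For $K=2$, the encoder $\rho$ shows that $\Lambda\ge1$. For $K\ge3$, apply Lemma B.4 with $k=K-2$ and $\ell=\lfloor R^{1/k}\rfloor$. The hidden widths are at most $2^{K-1}R$. Take $X=\Gamma-1$ and $Y=\Gamma$. Then $d_H(X,Y)=1$, $F_\psi(X)=0$, and $F_\psi(Y)$ is the all-ones vector. Therefore
$$\Lambda\ge\frac{\ell^{k/2}}{P(\psi)}\ge\frac1{\sqrt{10}}\Big(\frac{H_\ell}{2\sqrt2\,\pi}\Big)^k\ge\frac14\Big(\frac{\ln R}{9k}\Big)^k .$$

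#### B.2.3 With two layers, the pooling factor has order $R^{1/2-1/(2d)}$

Lemma B.6 with $q=\lfloor R^{1/d}\rfloor$ gives $\Lambda\ge c(2q)^{(d-1)/2}\ge cR^{1/2-1/(2d)}$.

For the upper bound, rescale so that $\|W_2\|=\|W_1\|_F=1$. Let $w_i$ be the rows of $W_1$. Then $\nu(i)=\|w_i\|^2$ is a probability measure on the hidden neurons. Let $A(x)$ be the set of neurons with positive preactivation at $x$, and let $\mathcal A=\{A(x):x\in\mathbb R^d\}$.

The family $\mathcal A$ has VC dimension at most $d$. Indeed, any $d+1$ rows satisfy a relation $\sum\alpha_iw_i=0$ with some $\alpha_i>0$. The same combination of the preactivations is then constant in $x$. The activation pattern $\{i:\alpha_i>0\}$ would make this constant positive, while $\{i:\alpha_i<0\}$ would make it nonpositive. So they cannot both occur.

For a set $A$ of neurons, put $J_A=W_2\,\mathrm{diag}(\mathbf 1_A)\,W_1$. Then $\|J_A-J_{A'}\|_F^2\le\nu(A\triangle A')$. For a finite family $\mathcal J$ of $D\times d$ matrices, define
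$$N(\mathcal J)=\Big(\sum_j\max_{J\in\mathcal J}\|e_j^\top J\|^2\Big)^{1/2}\le\Big(\sum_{J\in\mathcal J}\|J\|_F^2\Big)^{1/2}. \tag{4}$$
We claim that any $A_1,\dots,A_m\in\mathcal A$ with $m\le2R$ satisfy
$$N(\{J_{A_k}\})\le50R^{1/2-1/(2d)}. \tag{5}$$

If $R<60^d$, this follows from $N\le\sqrt{2R}$. Otherwise, let $L\ge1$ be the largest integer with $(30\cdot2^L)^d\le R$, so that $2^{-L}<60R^{-1/d}$. For $l\in[L]$, the packing bound provides a $2^{-l}$-net $\mathcal N_l$ of $\mathcal A$ with at most $(30\cdot2^l)^d$ members. Put $\mathcal N_0=\{\varnothing\}$. Give each member of $\mathcal N_l$ a parent in $\mathcal N_{l-1}$ at distance at most $2^{1-l}$.

Approximate $A_k$ in $\mathcal N_L$ and follow the parents. This writes $J_{A_k}$ as a remainder of squared Frobenius norm at most $2^{-L}$, plus one child–parent difference from each level. Level $l$ has at most $|\mathcal N_l|$ possible differences. Minkowski's inequality and (4) give
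$$N(\{J_{A_k}\})\le\sqrt{2R\,2^{-L}}+\sum_{l=1}^L\sqrt{(30\cdot2^l)^d\,2^{1-l}} .$$
Because $d\ge2$, consecutive terms of the sum grow by a factor of at least $\sqrt2$. The last is at most $\sqrt{2R\,2^{-L}}$. The total is at most $(3+\sqrt2)\sqrt{120}\,R^{1/2-1/(2d)}$, which proves (5).

Now take the pairs of Lemma B.1 and put $p_k(s)=(1-s)x_k+sy_k$. We have
$$\varphi(y_k)-\varphi(x_k)=\int_0^1J_{A(p_k(s))}(y_k-x_k)\,ds .$$
By (1), Minkowski's integral inequality and (5),
$$\|F_\varphi(X)-F_\varphi(Y)\|\le\delta\int_0^1N\big(\{J_{A(p_k(s))}\}_k\big)\,ds\le50R^{1/2-1/(2d)}\delta .$$
Undoing the rescaling multiplies this by $\|W_2\|\|W_1\|_F\le\sqrt d\,P(\varphi)$.

#### B.2.4 Three layers in the plane realize the square root

The upper bound is Lemma B.1. For the lower bound, let $r$ be a power of two with $R/2<r\le R$. Let $U\in\{\pm1\}^{r\times r}$ be a Hadamard matrix, so that $U^\top U=rI$. Take $X=\{ke_1:k\in[r]\}$ and $Y=X+\delta e_2$. Their Hausdorff distance is $\delta$.

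The first hidden layer computes $\rho([x]_2)$ and $r^{-1/2}\rho([x]_1-i)$ for $0\le i<r$. Its weight matrix has norm $1$. The matrix $(\rho(k-i))_{k,i}$ is triangular and invertible. Hence, for $\epsilon=\pm1$ and $j\in[r]$, some linear combination $f_{\epsilon,j}$ of the functions $\rho(\cdot-i)$ satisfies
$$f_{\epsilon,j}(k)=\mathbf 1\{U_{jk}=-\epsilon\}\qquad(k\in[r]).$$
Its coefficients do not depend on $\delta$. Define the second hidden layer and the output by
$$[v_\epsilon(x)]_j=r^{-1/2}\rho\big(\rho([x]_2)-\delta f_{\epsilon,j}([x]_1)\big),\qquad\varphi=r^{-1/2}U^\top(v_{+1}-v_{-1}).$$
Then $\|W_3\|=\sqrt2$, and $\|W_2\|\to\sqrt2$ as $\delta\to0$.

The encoder vanishes on $X$. At $ke_1+\delta e_2$ we have $v_{+1}-v_{-1}=\delta r^{-1/2}Ue_k$, so $\varphi=\delta e_k$ there. Thus $\|F_\varphi(X)-F_\varphi(Y)\|=\delta\sqrt r$. Letting $\delta\to0$ gives $\Lambda\ge\sqrt r/2\ge\sqrt{R/8}$.

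For $K>3$, append identity layers. They preserve the values on $X\cup Y$, which are nonnegative. ∎

### B.3 Proof of Theorem 3.2

#### B.3.1 A multiscale expansion gives the upper bounds

Let $P(\varphi)\le1$. Let $\varphi^{(l)}$ be the piecewise multilinear interpolant of $\varphi$ on the grid $G_l=2^{-l}\mathbb Z^d\cap[0,1]^d$. Put $g^{(0)}=\varphi^{(0)}-\varphi(0)$ and $g^{(l)}=\varphi^{(l)}-\varphi^{(l-1)}$ for $l\ge1$. Then $\varphi=\varphi(0)+\sum_lg^{(l)}$ uniformly on the cube. We claim that
$$\varepsilon_l:=\Big(\sum_j\|g_j^{(l)}\|_\infty^2\Big)^{1/2}\le C\,2^{l(d-3)/2}(l+1)^{K-2}. \tag{6}$$

For $l=0$, each supremum is attained at a corner, so $\varepsilon_0^2\le2^dd$. Let $l\ge1$ and $h=2^{-l}$. Let $m_j$ be the largest value of
$$|\varphi_j(p-he_i)-2\varphi_j(p)+\varphi_j(p+he_i)|$$
over all axis-parallel triples in $G_l$.

The restriction of $\varphi$ to a grid line is a $K$-layer encoder with $P\le1$. By Lemma B.2, the squared norms of its second differences sum to at most $h^2V^2\le Ch^2(l+1)^{2(K-2)}$. There are at most $Ch^{1-d}$ grid lines. Hence
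$$\sum_jm_j^2\le Ch^{3-d}(l+1)^{2(K-2)} .$$

Suppose that $s$ coordinates of $p\in G_l$ are odd multiples of $h$. We show by induction that $|g_j^{(l)}(p)|\le sm_j/2$. For $s=0$ the value is zero. Otherwise, pick such a coordinate $i$. The function $\varphi^{(l-1)}$ is affine between $p-he_i$ and $p+he_i$. So $g_j^{(l)}(p)$ differs by at most $m_j/2$ from its average at these two points, each of which has $s-1$ odd coordinates. This completes the induction.

A multilinear function on a cell attains its extremes at corners. Therefore $\|g_j^{(l)}\|_\infty\le dm_j/2$, and (6) follows.

**Case $d=1$.** Let $L=\lceil\log_2(1/\delta)\rceil$. Replacing $\varphi$ by $\varphi^{(L)}$ changes any pooled vector by at most $\sum_{l>L}\varepsilon_l\le C\delta L^{K-2}$. By Lemmas B.2 and B.3, the map $F_{\varphi^{(L)}}$ is $CL^{K-2}$-Lipschitz. Hence $\omega(\delta)\le C\delta L^{K-2}$.

**Case $d=2$.** The function $g_j^{(l)}$ has Lipschitz constant at most $2\sqrt2\cdot2^l\|g_j^{(l)}\|_\infty$. By (1), Minkowski's inequality and (6),
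$$\omega(\delta)\le3\sum_{l\ge0}\min(1,2^l\delta)\,\varepsilon_l\le C\sqrt\delta\,\big(\ln(1/\delta)\big)^{K-2}.$$

**Case $d=3$.** Let $L=\lceil\log_2R\rceil$, and round $X$ to a multiset $X'$ in $G_L$. By Lemma B.1, this changes the pooled vector by at most $\sqrt{6R}\,2^{-L}\le C$. Since $\varphi=\varphi^{(L)}$ on $X'$,
$$\|F_\varphi(X')-\varphi(0)\|\le\sum_{l\le L}\varepsilon_l\le CL^{K-1}.$$
The same holds for $Y$, and the triangle inequality gives the upper bound in item 2.

#### B.3.2 The upper bounds are attained

For item 1, apply Lemma B.6 with $q=\lceil1/(2\delta)\rceil$, so that $\delta/2\le h\le\delta$.

For item 2, we may assume that $R$ exceeds a constant. Otherwise an encoder computing $[x]_1$ on the cube suffices. Put
$$q=\lfloor R^{1/3}\rfloor,\qquad h=1/q,\qquad w=\sqrt h,\qquad Z=\{0,h,\dots,(q-1)h\}^3,\qquad Q=[-\pi/h,\pi/h]^3 .$$
In dimension three, $\int\mu_w^2=Cw^3<\infty$. Define
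$$\kappa(x)=\int_Q\mu_w(\xi)e^{\mathrm i\xi\cdot x}\,d\xi,\qquad g(z)=\eta_w\Big(\frac h{2\pi}\Big)^{3/2}\big(\kappa(z-y)\big)_{y\in Z}.$$
The function $\kappa$ is real because $\mu_w$ is even. Moreover,
$$\sum_za_z\kappa(z-y)=\int_Q\mu_w(\xi)S_a(\xi)e^{-\mathrm i\xi\cdot y}\,d\xi .$$
The functions $(h/2\pi)^{3/2}e^{\mathrm i\xi\cdot y}$, $y\in Z$, are orthonormal on $Q$, so Bessel's inequality gives (3). By Lemma B.5, $g$ is realized on $Z$ by a $K$-layer encoder $\varphi$ with $P(\varphi)\le C$.

Compare $X=\{0\}$ with $Y=Z$. Taking $a$ to be the indicator of $0$ in (3) gives $\|F_\varphi(X)\|\le C\eta_w$. On the other hand, evaluating coordinate $y$ at the point $y$ gives $\|F_\varphi(Y)\|\ge(2\pi)^{-3/2}\eta_w\kappa(0)$. Integrating over the ball inscribed in $Q$,
$$\kappa(0)\ge4\pi\int_0^{\pi/h}\sin^2(ws/2)\,\frac{ds}s=4\pi\int_0^{\pi/(2\sqrt h)}\frac{\sin^2s}s\,ds\ge c\ln(1/h).$$
For large $R$, the two pooled vectors are therefore at distance at least $c\eta_w\ln(1/h)\ge c(\ln R)^{K-1}$. Dividing the encoder by $C$ proves item 2.

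For item 3, let $N=\lceil\sqrt3/\delta\rceil$. The sets $(i/N)Z$, $0\le i\le N$, join $X$ to $Y$ in steps of Hausdorff length at most $\delta$. Hence $N\omega(\delta)\ge c(\ln R)^{K-1}$ for all large $R$, and $\omega(\delta)=\infty$. For $d>3$, ignore the additional input coordinates. ∎

### B.4 Proof of Proposition 3.3

Fix the encoder and the multisets $X,Y$. On these inputs, $\sigma$ is evaluated at finitely many arguments $s_0<\dots<s_n$. At all of them,
$$\sigma(s)=\sigma(s_0)+\sum_{i=0}^{n-1}\alpha_i\,\rho(s-s_i),$$
where $\alpha_0$ is the first secant slope and the other $\alpha_i$ are differences of consecutive secant slopes. Secant slopes are averages of $\sigma'$ over consecutive intervals, so $\sum_i|\alpha_i|\le\beta$.

Replace each neuron by the ReLU neurons $\rho\big(\sqrt{|\alpha_i|}\,(s-s_i)\big)$, and recombine them with coefficients $\mathrm{sign}(\alpha_i)\sqrt{|\alpha_i|}$. The constant $\sigma(s_0)$ goes into the next bias. Both the splitting map and the recombining map have norm at most $\sqrt\beta$.

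We obtain a $K$-layer ReLU encoder with the same values on $X\cup Y$ and a norm product of at most $\beta^{K-1}P(\varphi)$. The upper bounds apply to it because they do not depend on the hidden widths. ∎
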